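# A short proof of the quadratic convergence of Gaussian mixtures based IRLS

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ravazzi and Magli introduced three iteratively re-weighted least squares (IRLS) algorithms based on a two-state Gaussian scale mixture (GSM). Their main theorem states that these algorithms converge quadratically near a sparse solution. We give a short, self-contained proof that treats the three algorithms together. One error bound, applied first to the current iterate and then to the next one, shows that the small variance of the mixture controls the whole state. The theorem then follows by substitution in the update rules. The proof also shows that two of the four closeness hypotheses are redundant, and that the null space property can be weakened to a linear independence condition.**

***Index Terms*—Compressed sensing, Gaussian scale mixtures, iteratively re-weighted least squares, quadratic convergence.**

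## I. Introduction

The basic task of compressed sensing is to find a sparse solution of an underdetermined linear system. IRLS methods approach it through a sequence of weighted least squares problems, with weights computed from the previous estimate.

Fast local convergence is known for several weighting rules. Gorodnitsky and Rao [2] established it for FOCUSS. Daubechies, DeVore, Fornasier and Güntürk [3] obtained order $2-\tau$ for $\ell_\tau$-minimization with $\tau\in(0,1)$. Quadratic rates are also available for robust regression [4] and for simultaneously sparse and low-rank matrices [5].

Ravazzi and Magli [1] obtain the weights by fitting a mixture of two centered Gaussians to the entries of the iterate. This gives three algorithms, called ML-IRLS, EM-IRLS and $K$-EM-IRLS. The result announced in their title is local quadratic convergence [1, Theorem 4]. Its proof, written for EM-IRLS, follows four coupled quantities: the signal, the beliefs on its support, and the two variances.

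Our goal is a simpler proof of that theorem, with all four of its estimates and for all three algorithms. We use no outside result. The separate, global statement about fixed points in [1, Theorem 3] is neither used nor reproved here.

### A. Outline of the paper

Section II states the assumptions on the sensing matrix. Section III recalls the algorithms, explains the idea of the proof and compares it with earlier work. Section IV contains the results, and Section V some closing comments. The proofs are in the Appendix.

### B. Notation and preliminary definitions

We write $[n]=\{1,\dots,n\}$. For $S\subseteq[n]$, the indicator vector of $S$ is $\mathbb 1_S$, and $x|_S$ is the restriction of $x$ to $S$. The Euclidean norm is $\|x\|$, and $\|x\|_w^2=\sum_i w_ix_i^2$ for positive weights $w_i$. The $j$-th largest of $|x_1|,\dots,|x_n|$ is $r(x)_j$.

## II. The sparse recovery problem

Let $A\in\mathbb R^{m\times n}$ have null space $\mathcal N(A)$, and let $\mathcal F(y)=\{u:Au=y\}$. Fix an integer $K<n$ and a nonzero vector $x^\star\in\mathcal F(y)$ with at most $K$ nonzero entries. Put
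$$\Lambda=\operatorname{supp}(x^\star),\qquad k=|\Lambda|,\qquad \mu=\min_{i\in\Lambda}|x_i^\star|.$$

**Definition 1.** *The matrix $A$ has the null space property (NSP) of order $K$ with constant $\gamma\in(0,1)$ if*
$$\|h|_T\|_{\ell_1}\le\gamma\|h|_{T^c}\|_{\ell_1}\qquad\text{whenever } h\in\mathcal N(A),\ |T|\le K. \tag{1}$$

We need only the following weaker condition.

**Assumption 1.** *There is $\kappa\ge1$ such that*
$$\|h\|^2\le\kappa\|h|_{T^c}\|^2\qquad\text{whenever } h\in\mathcal N(A),\ |T|\le K. \tag{2}$$

The NSP implies (2) with $\kappa=1+\gamma^2n$, because (1) gives $\|h|_T\|\le\gamma\sqrt n\,\|h|_{T^c}\|$. In general, (2) holds for some $\kappa$ exactly when each map $h\mapsto h|_{T^c}$ is injective on $\mathcal N(A)$. This means that any $K$ columns of $A$ are linearly independent.

## III. GSM based IRLS

### A. The three algorithms

The state at time $t$ consists of an estimate $x$, beliefs $\pi\in[0,1]^n$ that its entries are small, a smoothing parameter $\epsilon$, and two variances $\alpha,\beta$. When discussing one step, we drop the superscript $(t)$ and write $+$ for $(t+1)$.

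Let $p=K/n$. The initial values are $\pi^{(0)}=\mathbb 1_{[n]}$, $\epsilon^{(0)}=1$ and $\alpha^{(0)},\beta^{(0)}>0$. A step first computes
$$w_i=\frac{\pi_i}{\alpha}+\frac{1-\pi_i}{\beta},\qquad x^+=\underset{u\in\mathcal F(y)}{\arg\min}\ \|u\|_w^2, \tag{3}$$
and then the posterior probabilities
$$q_i=\frac1{1+\lambda_i},\qquad \lambda_i=\frac p{1-p}\sqrt{\frac\alpha\beta}\,\exp\left[\frac{(x_i^+)^2}2\left(\frac1\alpha-\frac1\beta\right)\right]. \tag{4}$$

The algorithms differ only in how they obtain $\pi^+$ from $q$:

1) ML-IRLS rounds each $q_i$ to the nearer of $0$ and $1$;
2) EM-IRLS takes $\pi^+=q$;
3) $K$-EM-IRLS replaces the $K$ smallest entries of $q$ by zero.

Ties may be broken arbitrarily. The step ends with
$$\epsilon^+=\min\{\epsilon,\ r(x^+)_{K+1}/n\}, \tag{5}$$
$$\alpha^+=\frac{\sum_i\pi_i^+(x_i^+)^2+(\epsilon^+)^2}{\sum_i\pi_i^+},\qquad \beta^+=\frac{\sum_i(1-\pi_i^+)(x_i^+)^2+(\epsilon^+)^2}{\sum_i(1-\pi_i^+)}. \tag{6}$$
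These are the explicit variance updates displayed in [1, Section V] and used in its Appendix B.

A run continues as long as both variances are defined and positive. Estimates stated for all $t\ge t_0$ refer to the steps that are carried out. We will see that, in the region of quadratic convergence, a run can end only at $x^\star$.

### B. Basic idea: one variance controls the state

The variances (6) are fitted to the current iterate, and this forces $\|x\|_w^2\le n$. Suppose that the beliefs are bounded below outside $\Lambda$, so that the weights there are at least of order $1/\alpha$. Then $x$ is $O(\sqrt\alpha)$ outside $\Lambda$, and by (2) it is close to $x^\star$.

The same inequality $\|x\|_w^2\le n$ now bounds the weights on $\Lambda$. Comparing $x^+$ with the competitor $x^\star$ in (3) improves the error from $O(\sqrt\alpha)$ to $O(\alpha)$. Up to exponentially small terms, $\alpha^+$ is at most a constant times the square of this error. This is the quadratic rate.

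### C. Relation to prior literature

To our knowledge, the only earlier proof of the theorem is in [1, Appendix B]. It adapts the local analysis of [3], as does the related proof in [4]. It combines an orthogonality identity [1, Lemma 4], a termwise expansion of the weights, and a weighted Cauchy–Schwarz inequality in $\ell_1$. It also calls on a rearrangement inequality from [3] and on global boundedness of the iterates [1, Lemma 2]. The latter rests on a Lyapunov function and a compactness argument. The induction carries four radii.

None of these intermediate results is needed below. One error bound, used twice, handles the least squares step and also confines $x$ and $\beta$. Hence these two quantities drop out of the induction.

Some ingredients are inherited. Bounding the squared error by a multiple of the error, and then cancelling, is the device of [3]. Euclidean null space bounds such as (2) are standard, and an analogue is used in [5]. Our two estimates of the posterior probabilities follow [1]. The identity behind $\|x\|_w^2\le n$ is a familiar property of fitted variances, which [1] uses to evaluate the Lyapunov function. Our contribution is to base the local analysis on it.

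## IV. Theoretical results

The following is [1, Theorem 4].

**Theorem 1** (Quadratic rate)**.** *Let $A$ have the NSP of order $K$ with constant $\gamma\in(0,1)$, and consider any of the three algorithms. There are radii $R_1,\dots,R_4>0$ and constants $\chi_i=\chi_i(R_1,R_2,R_4,\gamma,K,n)$, satisfying*
$$R_3\le\min\left\{\frac{R_1}{\chi_1},\left(\frac{R_2}{\chi_2}\right)^2,\frac1{\chi_3},\left(\frac{R_4}{\chi_4}\right)^2,1\right\}, \tag{7}$$
*with the following property. If at some time $t_0$*
$$\|x^{(t_0)}-x^\star\|\le R_1,\quad \|\pi^{(t_0)}-\mathbb 1_{\Lambda^c}\|\le R_2,\quad \alpha^{(t_0)}\le R_3,\quad \left|\beta^{(t_0)}-\frac{\|x^\star\|^2}k\right|\le R_4,$$
*then, for every $t\ge t_0$,*
$$\begin{aligned}
\|x^{(t+1)}-x^\star\|&\le\chi_1\alpha^{(t)}, &\|\pi^{(t+1)}-\mathbb 1_{\Lambda^c}\|&\le\chi_2\sqrt{\alpha^{(t)}},\\
\alpha^{(t+1)}&\le\chi_3(\alpha^{(t)})^2, &\left|\beta^{(t+1)}-\frac{\|x^\star\|^2}k\right|&\le\chi_4\sqrt{\alpha^{(t)}}.
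\end{aligned} \tag{8}$$

We deduce it from a statement that assumes no closeness of $x$ or $\beta$. Fix $\rho\in(0,1)$, and call a state *admissible* if there is a set $T$ with
$$\Lambda\subseteq T,\qquad |T|\le K,\qquad \pi_i\ge\rho\quad\text{for all } i\notin T. \tag{9}$$

**Theorem 2** (Control by one variance)**.** *Under Assumption 1, there are $a,C>0$, depending only on $n,K,\kappa,\rho,\mu,\|x^\star\|$, with the following property. If the state at some time $t_0\ge1$ is admissible and $\alpha^{(t_0)}\le a$, then every step from time $t_0$ on satisfies*
$$\begin{aligned}
\|x^+-x^\star\|&\le C\alpha, &\|\pi^+-\mathbb 1_{S^c}\|&\le C\sqrt\alpha,\\
\alpha^+&\le C\alpha^2, &\left|\beta^+-\frac{\|x^\star\|^2}{|S|}\right|&\le C\sqrt\alpha.
\end{aligned} \tag{10}$$
*For ML-IRLS and EM-IRLS, $S=\Lambda$. For $K$-EM-IRLS, $S$ consists of the $K$ indices set to zero in that step, and it contains $\Lambda$. Moreover, $\|x^{(t_0+j+1)}-x^\star\|\le2^{-2^j}$ for all $j\ge0$.*

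Sets larger than $\Lambda$ are allowed for the sake of $K$-EM-IRLS with $k<K$. That algorithm has $\|\pi^{(t)}-\mathbb 1_{\Lambda^c}\|\ge1$ at all times, so it never meets the hypothesis of Theorem 1 with $R_2<1$, the range used in [1]. Theorem 2 gives the quadratic rate in this case too.

## V. Concluding remarks

The quadratic rate of GSM based IRLS comes from the normalization $\|x\|_w^2\le n$ and one error bound. The sensing matrix enters the proof only through (2), for the set $T$ in (9). For ML-IRLS and EM-IRLS, the choice $T=\Lambda$ persists from step to step. These two algorithms therefore converge locally at a quadratic rate as soon as the $k$ columns indexed by $\Lambda$ are linearly independent.

## Appendix

### A. The least squares step

**Lemma 1.** *Let Assumption 1 hold. Consider a step from an admissible state at a time $t\ge1$, with $\alpha\le\rho\mu^2/(8\kappa n)$. Then*
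$$\|x^+-x^\star\|\le\frac{8\kappa n\|x^\star\|}{\rho\mu^2}\,\alpha,\qquad\quad \frac{\mu^2}{8n}\le\beta\le8\|x^\star\|^2+2.$$

*Proof:* Since $t\ge1$, we have $x\in\mathcal F(y)$, and $\alpha,\beta$ were computed from $x,\pi,\epsilon$ by (6). Hence
$$\|x\|_w^2=\frac{\sum_i\pi_ix_i^2}\alpha+\frac{\sum_i(1-\pi_i)x_i^2}\beta\le\sum_i\pi_i+\sum_i(1-\pi_i)=n. \tag{11}$$
Outside $T$ we have $x_i^\star=0$ and $w_i\ge\rho/\alpha$. So (2) gives the error bound
$$\|u-x^\star\|^2\le\kappa\sum_{i\notin T}u_i^2\le\frac{\kappa\alpha}\rho\sum_{i\notin\Lambda}w_iu_i^2\qquad\text{for all }u\in\mathcal F(y). \tag{12}$$

First take $u=x$. By (11) and (12), $\|x-x^\star\|^2\le\kappa n\alpha/\rho\le\mu^2/4$. Using (11) again, we get
$$|x_i|\ge\mu/2,\qquad w_i\le4n/\mu^2\qquad(i\in\Lambda). \tag{13}$$

Next take $u=x^+$. By (3), $\|x^+\|_w^2\le\|x^\star\|_w^2$. Together with $b^2-c^2\le2b(b-c)$ and (13), this gives
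$$\sum_{i\notin\Lambda}w_i(x_i^+)^2\le\sum_{i\in\Lambda}w_i\big((x_i^\star)^2-(x_i^+)^2\big)\le2\sum_{i\in\Lambda}w_ix_i^\star(x_i^\star-x_i^+)\le\frac{8n}{\mu^2}\|x^\star\|\,\|x^+-x^\star\|.$$
Inserting this in (12) proves the first claim.

Finally, $\pi_i\le\alpha w_i\le1/2$ on $\Lambda$ by (13). In the formula (6) for $\beta$, the denominator therefore lies in $[1/2,n]$. The numerator is at least $\mu^2/8$ and at most $\|x\|^2+\epsilon^2\le4\|x^\star\|^2+1$. This proves the second claim. ∎

### B. Quadratic rate of convergence

*Proof of Theorem 2:* Consider a step from an admissible state at a time $t\ge1$, with $\alpha$ small. Both the meaning of "small" and the constants in $O(\cdot)$ depend only on $n,K,\kappa,\rho,\mu,\|x^\star\|$. By Lemma 1, $x^+=x^\star+O(\alpha)$, and $\beta$ lies between two positive constants. We substitute these facts in (4)–(6).

*Beliefs.* If $i\notin\Lambda$, then $x_i^+=O(\alpha)$, so the exponent in (4) is $O(\alpha)$. If $i\in\Lambda$, then $|x_i^+|\ge\mu/2$ and $1/\alpha-1/\beta\ge1/(2\alpha)$, so the exponent is at least $\mu^2/(16\alpha)$. Thus
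$$\begin{aligned}
1-q_i&\le\lambda_i=O(\sqrt\alpha) &&(i\notin\Lambda),\\
q_i&\le1/\lambda_i=O\big(\alpha^{-1/2}e^{-\mu^2/(16\alpha)}\big)=O(\alpha^2) &&(i\in\Lambda).
\end{aligned}$$
In particular, $q_i<1/2$ on $\Lambda$ and $q_i>1/2$ elsewhere. So rounding $q$ gives $\mathbb 1_{\Lambda^c}$, and the $K$ smallest entries of $q$ include all those indexed by $\Lambda$. For each of the three algorithms we conclude that $\Lambda\subseteq S$ and
$$\pi_i^+=O(\alpha^2)\quad(i\in S),\qquad 1-\pi_i^+=O(\sqrt\alpha)\quad(i\notin S). \tag{14}$$

*Variances.* All but $k\le K$ entries of $x^+$ are $O(\alpha)$, so $\epsilon^+=O(\alpha)$ by (5). Every product $\pi_i^+(x_i^+)^2$ is $O(\alpha^2)$, through its first factor on $\Lambda$ and through its second factor elsewhere. Hence (6) and (14) give
$$\alpha^+=\frac{O(\alpha^2)}{n-|S|+O(\sqrt\alpha)},\qquad \beta^+=\frac{\|x^\star\|^2+O(\alpha)}{|S|+O(\sqrt\alpha)}.$$
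Since $1\le|S|\le K<n$, there are $a,C>0$ such that all four estimates (10) hold whenever $\alpha\le a$.

*Iteration.* Decrease $a$ so that
$$Ca\le\frac12,\qquad C\sqrt a\le\min\left\{1-\rho,\ \frac{\|x^\star\|^2}{2K}\right\}.$$
By (10), the new state is admissible with $T=S$, and it has $\alpha^+\le a$ and $\beta^+>0$. If $\alpha^+=0$, then $x^+$ vanishes outside $S$ by (6), so the run ends at $x^+=x^\star$ by (2). Otherwise the argument applies again, and (10) holds at every later step.

Finally, $C\alpha^+\le(C\alpha)^2$ and $C\alpha^{(t_0)}\le1/2$ give $\|x^{(t_0+j+1)}-x^\star\|\le C\alpha^{(t_0+j)}\le2^{-2^j}$. ∎

*Proof of Theorem 1:* Take any $R_2\in(0,1)$, and set $R_1=\mu/2$ and $R_4=\|x^\star\|^2/(2K)$. Apply Theorem 2 with $\rho=1-R_2$ and $\kappa=1+\gamma^2n$. Its constants $a,C$ are then functions of $R_1,R_2,R_4,\gamma,K,n$ alone. Put $\chi_1=\dots=\chi_4=C$, and let $R_3$ be the smaller of $a$ and the right side of (7).

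Since $\|\pi^{(0)}-\mathbb 1_{\Lambda^c}\|=\sqrt k>R_2$, the hypothesis on $\pi^{(t_0)}$ forces $t_0\ge1$. It also makes the state admissible with $T=\Lambda$. For $K$-EM-IRLS, $\pi^{(t_0)}$ has at least $K$ zero entries, all of which must lie in $\Lambda$, so $k=K$. Thus $S=\Lambda$ for all three algorithms, and (10) is (8). ∎

*Remark.* Rounding $q$ is the minimization [1, eq. (21)] that defines ML-IRLS. The closed-form threshold on $|x_i^+|$ printed after that equation is larger by a factor $\sqrt2$. The proof covers that version too. The threshold has order $\sqrt{\alpha\log(1/\alpha)}$, so for small $\alpha$ it separates entries of size $O(\alpha)$ from entries of size at least $\mu/2$. Hence again $\pi^+=\mathbb 1_{\Lambda^c}$.
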